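# The Price of Testing Every Decision: Minimax Rates for Expert-Supervised Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert-Supervised Reinforcement Learning (ESRL) lets a policy learned offline depart from the expert only where a hypothesis test shows that the departure helps, given the rest of the learned policy. We determine how much data this requirement costs. Let $\tau$ be the horizon and let $C$ measure how well the data cover one optimal policy. Without tests, an $\varepsilon$-optimal policy takes about $\tau^3C/\varepsilon^2$ episodes. We obtain three results. 1) If every deviation must be justified, deterministic policies take $\tilde\Theta(\tau^5C/\varepsilon^3)$ episodes. The natural rule of deviating whenever the test rejects is not uniformly consistent, even under the correct prior. 2) Randomized policies take $\tilde\Theta(\tau^4C/\varepsilon^2)$ episodes. Our learner attains this rate by withholding part of the improvements it has already proved. 3) A logarithmic number of data folds gives confidence intervals that remain valid when used inside backward induction, and that are nearly as narrow as for a policy fixed in advance. The algorithms run in polynomial time and need neither $C$ nor the behavior policy.

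## 1 Introduction

A policy learned from clinical records is used one recommendation at a time. A physician who is asked to depart from usual practice wants evidence that this particular departure helps, and a guarantee on the value of the whole policy does not provide it. ESRL, introduced by Sonabend-W, Lu, Celi, Cai and Szolovits [1], builds such evidence into training. It works backwards in time. At each state it tests whether a proposed action beats the expert's action when both are followed by the policy learned so far, and it deviates only on rejection.

The regret bound in [1] compares ESRL with an oracle that is subject to the same tests. It therefore leaves open what the tests themselves cost. Can a learner justify every one of its deviations and still approach the optimal value as quickly as ordinary offline reinforcement learning (RL)?

We show that it cannot, and we find the best possible rates up to logarithmic factors.

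| Requirement on the learned policy | Episodes for regret $\varepsilon$ |
|---|---|
| None (leading order, from [9, 10]) | $\tau^3C/\varepsilon^2$ |
| Every deviation justified, randomized policy | $\tilde\Theta(\tau^4C/\varepsilon^2)$ |
| Every deviation justified, deterministic policy | $\tilde\Theta(\tau^5C/\varepsilon^3)$ |
| Deviate whenever the exact posterior test rejects | no finite number suffices |

A medical example explains the change of exponent. Suppose a drug clearly beats usual care for some complication, but has been given so rarely that the size of its benefit is unknown. Recommending it is justified. Now consider an earlier treatment that prevents the complication. Whether prevention helps depends on how patients with the complication will fare under the new policy, and this is unknown. The later improvement has destroyed the evidence for the earlier one. A deterministic policy must give up one of the two. A randomized policy can give the drug slightly less often, so that prevention becomes provably better.

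The extra factor of $\tau$ has another source. Each step in a long sequence of improvements may be too small to detect although their sum is large. This is the intransitivity of indifference studied by Luce [18].

**Safe Policy Improvement.** High-confidence and robust methods [2, 3, 4] compare the value of the whole learned policy with that of a baseline. They allow individual harmful recommendations. The closest method to ours is decision-point RL [5]. It deviates only at frequently observed pairs, defers elsewhere, and plans in a semi-Markov model on the frequent states. We use these ideas, and the count threshold also appears in [4]. We know of no earlier minimax analysis of the per-decision requirement of [1].

**Pessimism and Coverage.** Pessimistic algorithms need coverage of only one good policy [6, 19]. With $S$ states and concentrability $C^*$, the optimal sample size is $\tilde\Theta(\tau^3SC^*/\varepsilon^2)$ [7, 8]. Pessimism uses only lower bounds on values. The ESRL test also needs an upper bound on the value of the expert's action followed by the learned policy. That trajectory can be poorly covered even when the optimal one is well covered.

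**Inference Within Dynamic Programming.** Inference after optimizing later stages is known to be irregular [11]. Sequential sample splitting is one remedy [12], and multiple comparisons have been used to report sets of near-optimal actions [13]. We need finite-sample intervals at every state, with the policy chosen from those same intervals. Our construction adapts the dyadic decomposition used for private counting [14] and the multilevel idea of [15]. Its analysis treats logged transitions as queues, as in [16].

## 2 Problem Set-up

Consider an MDP with $S$ states, an action set $\mathcal A$ of size $A$, and times $t=0,\dots,\tau-1$, where $\tau\ge2$. A *node* is a state-time pair $x=(s,t)$. The reward $r\in[0,1]$ and the next node $x'$ have an unknown law depending on $(x,a)$. We write $PF(x,a)$ for the conditional mean of a function $F(r,x')$. Episodes start at a fixed node $x_0$; one extra step accommodates a random initial state.

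The data are $T$ independent episodes from an unknown Markov behavior policy $\pi$, the expert. Let $d(x,a)$ be the probability that an episode visits $(x,a)$. The extra action $\perp$ means deferring to the expert, who then acts according to $\pi(\cdot|x)$. Put $d(x,\perp)=\sum_{a\in\mathcal A}d(x,a)$.

A policy $\mu$ assigns to each node a distribution on $\mathcal A\cup\{\perp\}$. It is *pure* if these distributions are point masses. General policies are called *mixed*. The value functions of $\mu$ are $V_\mu$ and $Q_\mu$, the optimal value is $V^*$, and the regret is $V^*(x_0)-V_\mu(x_0)$. All value functions vanish at time $\tau$.

A *deviation* of $\mu$ is a pair $(x,a)$ with $a\in\mathcal A$ and $\mu(a|x)>0$. Its null hypothesis, following [1], is
$$H_0:\quad Q_\mu(x,a)\le Q_\mu(x,\perp).\tag{1}$$
We call $\mu$ **justified** if (1) is false at every deviation. A learner has **level $\alpha$** on a class of instances if, on each of them, its output is justified with probability at least $1-\alpha$.

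Backward induction shows that a justified policy satisfies $V_\mu\ge V_\pi$ at every node. It also shows that reverting any subset of its recommendations to the expert cannot increase its value.

For a deterministic policy $\nu$ with actions in $\mathcal A$, define
$$C(\nu)=\mathbb E_\nu\Big[\max_t\frac1{d(x_t,a_t)}\Big].$$
This refines the inverse minimum visitation probability used in [10]. If $d^\nu$ denotes the visitation probabilities of $\nu$ and $C^*=\max d^\nu/d$, then $C^*\le C(\nu)\le\tau SC^*$. Let $\mathcal M(C)$ be the class of instances having an optimal $\nu$ with $C(\nu)\le C$. We always take optimal policies to be optimal at every node, which does not affect $C(\nu)$.

## 3 Reinforcement Learning with Justified Deviations

We first show why the direct approach fails. We then give two learning rules and prove that their rates are optimal. All proofs are in the Supplementary Material.

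**Deviating Whenever the Test Rejects.** Consider ESRL with exact posterior probabilities. Going backwards in time, it proposes the action most likely to be best. It adopts that action exactly when the posterior probability of (1) is below $\alpha$.

**Proposition 3.1.** *Let $\tau\ge64$. For every $T$ there are a behavior policy and a prior supported on $\mathcal M(16\tau)$ for which this rule, run with the correct prior and any $\alpha\in(0,1/10]$, has expected regret at least $\tau/80$.*

The instance depends on $T$, but its coverage bound does not. To be uniformly consistent, a learner must sometimes decline an improvement of which it is certain.

**Policy Learning With a Reserve.** Section 4 constructs three quantities from the data:

- a *budget* $m(x,a)$, which is the number of observations of $(x,a)$ that we can rely on;
- a lower confidence bound $\underline V\le V^*$;
- intervals $[Q^-,Q^+]$ for $Q_\mu$, computable once $\mu$ is fixed at later times.

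They use the parameters
$$L=\lceil\log_2\tau\rceil,\quad K=\lceil\log_22T\rceil,\quad n=\Big\lfloor\frac T{K(L+1)+2}\Big\rfloor,\quad \iota=c_0\log\frac{SA\tau T}\alpha,\quad\beta=(L+1)^2\iota,$$
where $c_0$ is a large absolute constant.

> **Algorithm 1.** For each power of two $m_0\in[\beta,n/16]$, build a policy $\mu$ backwards in time. At node $x$, call $a\in\mathcal A$ *allowed* if $m(x,a)\ge m_0$. Defer if no action is allowed. Otherwise apply the chosen rule.
>
> **Pure rule.** Let $\hat a$ maximize $Q^-(x,a)$ over allowed actions. Play $\hat a$ if $Q^-(x,\hat a)>Q^+(x,\perp)$, and defer otherwise.
>
> **Mixed rule.** Define the *reserve* $D(x,a)=\tau m_0/m(x,a)$ and the score
> $$g(a)=\min\{Q^-(x,a),\ \underline V(x)-D(x,a)\}.$$
> Let $\hat a$ maximize $g$ over allowed actions. Defer if $g(\hat a)\le Q^+(x,\perp)$. Otherwise play $\hat a$ with the largest probability $q\in(0,1]$ such that
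> $$qQ^+(x,\hat a)+(1-q)Q^+(x,\perp)\le\underline V(x)-D(x,\hat a),\tag{2}$$
> and defer with probability $1-q$.
>
> Return the policy with the largest *certified value* $\sum_a\mu(a|x_0)Q^-(x_0,a)$. If there is no admissible $m_0$, or the data do not meet the budgets, always defer.

Condition (2) keeps the value at a deviation at least $D$ below the optimum. A trajectory that is likely to meet a poorly observed deviation therefore carries a real loss. This loss dominates the uncertainty that the deviation adds to earlier tests.

**Theorem 3.2 (Regret Bounds).** *Let $z(\nu)=81\tau^2\beta\iota\,C(\nu)/n$. On every instance, with probability at least $1-\alpha/T$, the output $\mu$ of Algorithm 1 is justified and satisfies the following.*

*(a) Under the pure rule, $V_\nu(x_0)-V_\mu(x_0)\le68\,\tau\,z(\nu)^{1/3}$ for every deterministic $\nu$.*

*(b) Under the mixed rule, $V^*(x_0)-V_\mu(x_0)\le500\,K\tau\,z(\nu)^{1/2}$ for every optimal deterministic $\nu$.*

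Validity requires no coverage assumption, and the risk aversion level $\alpha$ enters only through logarithms.

**Theorem 3.3 (Lower Bounds).** *Let $S\ge6$, $A\ge2$, $\tau\ge64$, $C\ge40\tau$, $\alpha\le1/10$ and $\rho=\min\{1,\tau^2C/T\}$. There is an absolute $c>0$ such that every learner of level $\alpha$ on $\mathcal M(C)$ has worst-case expected regret on $\mathcal M(C)$ at least*

*(a) $c\,\tau\rho^{1/3}$, if it outputs pure policies;*

*(b) $c\,\tau(\rho/\log\tau)^{1/2}$, if it may output mixed policies.*

*This holds even if the learner knows $\pi$ and uses internal randomness.*

The two theorems give our main result.

**Theorem 3.4 (Minimax Rates).** *Under the conditions of Theorem 3.3, for every $T$, the minimax regret of level-$\alpha$ learners on $\mathcal M(C)$ is*
$$\tilde\Theta\big(\tau\rho^{1/3}\big)\ \text{ for pure policies},\qquad\tilde\Theta\big(\tau\rho^{1/2}\big)\ \text{ for mixed policies}.$$
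*Here $\tilde\Theta$ hides powers of $\log(SA\tau T/\alpha)$.*

The proofs give three further conclusions.

- **Noisy experts.** If $\tau$ exceeds a constant multiple of $\log(CT)$, the two-action lower bounds hold in the data model of [1]: a deterministic expert who acts uniformly at random with probability $1/2$. Adding time to the state makes the dynamics time-homogeneous.
- **Uniform coverage.** If $d\ge1/C$ on every pair visited by an optimal policy, the pure rule attains $\tilde O(\tau\rho^{1/2})$, and this is optimal. The cube root is thus caused by partial coverage.
- **Concentrability.** For $C^*\ge40\tau$, up to logarithms, the pure sample complexity lies between $\tau^5SC^*/\varepsilon^3$ and $\tau^6SC^*/\varepsilon^3$. The mixed one lies between $\tau^4SC^*/\varepsilon^2$ and $\tau^5SC^*/\varepsilon^2$. Both exceed the unconstrained rate of [7, 8].

## 4 Policy Evaluation and Uncertainty Estimation During Training

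Summing one-step confidence bounds, or using fresh data at every time, gives intervals that are too wide by a factor $\sqrt\tau$. We now remove this factor.

**Groups and Budgets.** Split the data into groups of $n$ episodes. There is one pilot group, one pessimism group, and a group $(m,j)$ for each $m\in\{2,4,\dots,2^K\}$ and $j\in\{0,\dots,L\}$. Outside the pilot group, relabel each logged action as $\perp$ independently with probability $1/2$.

Let $N(x,a)$ be the pilot count of $(x,a)$, where $N(x,\perp)$ counts all visits to $x$. If $N(x,a)\ge64\iota$, let $m(x,a)$ be the largest power of two not exceeding $N(x,a)/8$. Otherwise let $m(x,a)=1$. Note that $m(x,\perp)\ge m(x,a)$.

The bound $\underline V$ comes from standard pessimistic value iteration [6, 9]. Let $\hat P$ average over the first $m(x,a)$ transitions from $(x,a)$ in the pessimism group, and set
$$\underline V(x)=\max\Big\{0,\ \max_{a\in\mathcal A:\,m(x,a)>1}\Big[\hat P(r+\underline V)(x,a)-\tau\sqrt{\iota/m(x,a)}\Big]\Big\}.$$

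**Segments.** Let $O_m=\{x:m(x,\perp)\ge m\}$. In group $(m,j)$, cut each episode at its visits to $O_m$. A *segment* from $(x,a)$ records the rewards and nodes that follow this labelled pair, up to the next visit to $O_m$ or the end of the episode. For every pair with $m(x,a)\ge m$, keep a *list* of its first $m$ segments.

**Splitting the Value by Budget.** Suppose $m(x,a)\ge m_0$ and all deviations of $\mu$ have budget at least $m_0$. Start from $(x,a)$ and then follow $\mu$. Track the smallest budget among the starting pair and the deviations made so far, including the current one. Let $v_m(x,a)$ be the expected reward collected while this minimum equals $m$. Then
$$Q_\mu(x,a)=\sum_mv_m(x,a).$$
Here and below, $m$ ranges over the powers of two in $[m_0,m(x,a)]$.

Equivalently, $v_m(x,a)$ is the expected counted reward of the following process.

1. Draw a segment from $(x,a)$ and begin to follow it.
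2. At each later node $y$, draw $b\sim\mu(\cdot|y)$. Terminate if $b\in\mathcal A$ and $m(y,b)<m$.
3. Otherwise, if $y\in O_m$, draw a new segment from $(y,b)$. If $y\notin O_m$, then $b=\perp$, and the process continues along its current segment.
4. Count rewards from the first time that the starting pair or a deviation has budget exactly $m$.

**Dyadic Folds.** For $t\le u$, let $\ell(t,u)$ be the least $j$ with $\lfloor t/2^j\rfloor=\lfloor u/2^j\rfloor$. For $x$ at time $t$, let $\hat v_m(x,a)$ be the expected counted reward when each segment starting at a time $u$ is drawn uniformly from its list in group $(m,\ell(t,u))$. Dynamic programming computes this expectation. With $\delta_m=\sqrt{\tau\beta/m}$, set
$$Q^-=\sum_m\big(\sqrt{\hat v_m}-\delta_m\big)_+^2,\qquad Q^+=\sum_m\big(\sqrt{\hat v_m}+\delta_m\big)^2,\qquad w=Q^+-Q^-.$$

A *backward rule with threshold $m_0$* chooses $\mu$ at time $t$ as an arbitrary function of the pilot group, of $\underline V$, and of its intervals at times $t$ and later. It may deviate only at pairs of budget at least $m_0$.

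**Theorem 4.1.** *Fix at most $K$ backward rules, whose thresholds $m_0\ge\beta$ are powers of two. With probability at least $1-\alpha/T$, the data meet all budgets and the following hold.*

*(i) Every pair satisfies $1/m(x,a)\le81\iota/(n\,d(x,a))$.*

*(ii) For every optimal $\nu$ and every node $x$ at time $t$,*
$$0\le V^*(x)-\underline V(x)\le2\tau\,\mathbb E_\nu\Big[\sum_{u\ge t}\sqrt{\iota/m(x_u,a_u)}\ \Big|\ x_t=x\Big].$$

*(iii) For each rule and each pair with $m(x,a)\ge m_0$, we have $Q^-\le Q_\mu\le Q^+$ and*
$$w(x,a)\le4\sum_m\Big(\delta_m\sqrt{v_m(x,a)}+\delta_m^2\Big)\le22\,\tau\sqrt{\beta/m_0}.\tag{3}$$

Up to logarithms, the last bound is the accuracy of $m_0$ on-policy rollouts of a policy fixed in advance. Here it holds at every tested node, for a policy selected from the intervals themselves.

## 5 Application to Continuous State Spaces

Continuous states are listed in [1] as a limitation of ESRL. The mixed rule extends to them, given pointwise error bars of the kind used for pessimism in [6].

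**Assumption 5.1.** *At each time, a regression method maps functions $F(r,x')\in[0,\tau]$ to estimates $\hat PF$. A known function $\Gamma$ satisfies $|\hat PF-PF|\le\Gamma$ at all $(x,a)$ with $a\in\mathcal A\cup\{\perp\}$, for the four functions submitted below.*

Define, backwards in time and with zero terminal values,
$$Q^\pm=\hat P(r+V^\pm)\pm\Gamma,\qquad\underline V=\max_{a\in\mathcal A}\big[\hat P(r+\underline V)-\Gamma\big],\qquad\hat G=2\Gamma+\hat P\hat G(\cdot,\perp).$$
Here $V^\pm(x)=\sum_a\mu(a|x)Q^\pm(x,a)$. We clip $Q^\pm$ and $\underline V$ to $[0,\tau-t]$, and $\hat G$ to $[0,\tau]$. Run the mixed rule with all actions allowed and reserve $D=8\tau^2\hat G$.

**Theorem 5.2.** *On the event that Assumption 5.1 holds, the resulting policy is justified. If the state-action law of an optimal policy is at most $C^*$ times that of $\pi$ at every time, then*
$$V^*(x_0)-V_\mu(x_0)\le450\,\tau^3C^*\ \mathbb E_\pi\sum_t\big[\Gamma(x_t,a_t)+\Gamma(x_t,\perp)\big].$$

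The regret therefore decays at the same rate in $T$ as the average error bar on the expert's own trajectories. We do not claim that the factors of $\tau$ and $C^*$ are optimal here.

## 6 Conclusion

We found the minimax rates of offline RL when every deviation from the expert must pass the ESRL test. The significance level costs only logarithmic factors. The requirement itself costs a factor $\tau$ in sample size for randomized policies, and a factor $\tau^2/\varepsilon$ for deterministic ones.

Two questions remain open. Our bounds match in terms of $C$, but differ by a factor $\tau$ when written in terms of $S$ and $C^*$. Also, the pure rule competes with every covered policy, whereas our analysis of the mixed rule needs the covered policy to be optimal.

## Broader Impact

Asking for evidence behind each recommendation has a cost that users should know about. To approach the optimal value under this requirement, a learner may have to withhold a treatment that it knows to be beneficial. Where that is unacceptable, our results favor certifying groups of decisions together. The guarantees assume Markov states and an expert who is available at deployment. We have not evaluated the algorithms on clinical data.

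---

# Supplementary Material

## A Supporting Lemmas

**Lemma A.1.** *Let $Z$ be the average of $m$ i.i.d. variables in $[0,b]$, or a conditional expectation of such an average. Then $|\sqrt Z-\sqrt{\mathbb EZ}|\le\sqrt{b\iota/m}$ with probability at least $1-2\exp(-\iota)$.*

*Proof.* Rescale so that $b=1$, and put $p=\mathbb EZ$. Hoeffding's bound [17] for either tail at $q$ is $\exp(-m\,\mathrm{kl}(q,p))$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Its proof uses only the moment generating function, which conditioning cannot increase. Finally, $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. ∎

**Lemma A.2.** *Condition on the pilot group, and extend every other group to an infinite sequence of episodes. Then all lists are mutually independent, and each consists of i.i.d. segments with the true law. The same holds for the one-step transitions used in the pessimism group.*

*Proof.* Different groups are independent. Within group $(m,j)$, start with an independent i.i.d. sequence of segments for each labelled pair $(x,a)$ with $x\in O_m$. Generate episodes one after another. At each visit to $O_m$, draw a label and read the next unused segment of that pair. By the Markov property, this produces independent cut episodes with the correct law. The sequence of each pair with $d(x,a)>0$ is read in full and in order, so the extracted lists have the stated law. For the pessimism group, cut at every node. ∎

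For the next lemma, a *tested pair* is a pair $(x,a)$ with $a$ allowed, or a pair $(x,\perp)$ at a node with an allowed action. Write
$$e=V^*-V_\mu,\qquad\bar w(x)=\sum_a\mu(a|x)\,w(x,a).$$

**Lemma A.3.** *Run the mixed rule with any reserve $D\ge0$ such that $D\ge\tau$ at actions of $\mathcal A$ that are not allowed. Suppose $\underline V\le V^*$, and $Q^-\le Q_\mu\le Q^+$ at all tested pairs.*

*(i) The policy $\mu$ is justified, and $e(x)\ge D(x,a)$ at each of its deviations. Under $\mu$, the process $e(x_t)$ is a nonnegative supermartingale.*

*(ii) Suppose also that, for some $\zeta\ge0$, all tested pairs satisfy*
$$w(x,a)\le\frac{Pe(x,a)+D(x,a)}{2\tau}+\zeta.\tag{4}$$
*Let $\nu$ be optimal, and put*
$$Y(x)=V^*(x)-\underline V(x)+\max\{D(x,\nu(x)),D(x,\perp)\}.$$
*Let $U(x)$ be the supremum of $\mathbb E_\nu Y(x_\sigma)$ over stopping times $\sigma$, starting from $x$. Then $e(x_0)\le9\,(U(x_0)+2\tau\zeta)$.*

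*Proof.* (i) At a deviation, $Q^-(x,\hat a)\ge g(\hat a)>Q^+(x,\perp)$, so (1) is false. Condition (2) gives $V_\mu(x)\le V^*(x)-D(x,\hat a)$. At every node,
$$\sum_a\mu(a|x)Pe(x,a)=\sum_a\mu(a|x)P(r+V^*)(x,a)-V_\mu(x)\le e(x).$$

(ii) Average (4) over $\mu(\cdot|x)$. Part (i) and $D(x,\perp)\le Y(x)$ give
$$\bar w(x)\le\max\{e(x),Y(x)\}/\tau+\zeta.\tag{5}$$
Fix $x$, and put $a^*=\nu(x)$, $M=\max\{Pe(x,a^*),Y(x)\}$ and $\gamma=(\tau+1)/(\tau-1)$. We claim that
$$e(x)\le\gamma\,(M+2\zeta).\tag{6}$$
If $a^*$ is not allowed, then $e(x)\le\tau\le M$. So assume that $a^*$ is allowed and $e(x)>M$. The rule has three possible outcomes.

- It defers. Then $V_\mu(x)\ge Q^+(x,\perp)-\bar w(x)\ge g(\hat a)-\bar w(x)$.
- It takes $q=1$. Then $V_\mu(x)\ge Q^-(x,\hat a)\ge g(\hat a)$.
- It takes $q<1$. Then (2) is an equality, so $V_\mu(x)\ge\underline V(x)-D(x,\hat a)-\bar w(x)\ge g(\hat a)-\bar w(x)$.

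In each case $V_\mu(x)\ge g(a^*)-\bar w(x)$. Optimality of $a^*$ gives $V^*(x)-Q_\mu(x,a^*)=Pe(x,a^*)$. Hence, by (4),
$$V^*(x)-g(a^*)\le\max\{Pe(x,a^*)+w(x,a^*),\ Y(x)\}\le(1+1/\tau)M+\zeta.$$
Together with (5), this yields $e(x)\le(1+1/\tau)M+e(x)/\tau+2\zeta$, which proves (6).

The optimal stopping recursion is $U(x)=\max\{Y(x),PU(x,a^*)\}$. Backward induction with (6) therefore gives
$$e(x)\le\gamma^{\tau-t}\big(U(x)+2(\tau-t)\zeta\big)$$
at time $t$. Finally, $\gamma^\tau\le9$ for $\tau\ge2$. ∎

## B Proofs of Results in the Main Body

### B.1 Theorem 4.1

We use the extended groups of Lemma A.2. When the original data meet the budgets, the extension changes nothing. Each event below fails with probability at most $2\exp(-\iota)$, and the number of events is at most a fixed power of $SA\tau T$. For large $c_0$, a union bound gives total failure probability at most $\alpha/T$.

**Budgets.** Fix a pair and put $\lambda=n\,d(x,a)$. Let $N$ be its pilot count, and $N'$ its labelled count in the first $n$ episodes of another group. Lemma A.1 gives
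$$|\sqrt N-\sqrt\lambda|\le\sqrt\iota,\qquad|\sqrt{N'}-\sqrt{\lambda/2}|\le\sqrt\iota.$$
If $N\ge64\iota$, then $\sqrt{N'}\ge\big(\frac7{8\sqrt2}-\frac18\big)\sqrt N$. Thus $N'\ge N/8\ge m(x,a)$, and the budget is met.

If $\lambda\ge81\iota$, then $N\ge64\lambda/81\ge64\iota$, so $m(x,a)\ge N/16\ge4\lambda/81$. If $\lambda<81\iota$, we use $m(x,a)\ge1$. In both cases (i) follows.

**Pessimism.** At time $t+1$, the function $\underline V$ lies in $[0,\tau-1]$. By Lemma A.2 it is independent of the transitions used at time $t$. Hoeffding's inequality gives
$$|(\hat P-P)(r+\underline V)(x,a)|\le\tau\sqrt{\iota/m(x,a)}$$
whenever $m(x,a)>1$. By induction, $\underline V\le V^*$. With $a=\nu(x)$ we also have
$$(V^*-\underline V)(x)\le P(V^*-\underline V)(x,a)+2\tau\sqrt{\iota/m(x,a)},$$
an inequality that is trivial when $m(x,a)=1$. Iterating proves (ii).

**Independence of the folds.** Fix a rule, a pair $(x,a)$ at time $t$, and a budget $m$. Let $J_j=\{u\ge t:\ell(t,u)=j\}$. Then $J_0=\{t\}$, and the nonempty sets $J_j$ are consecutive intervals of times.

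For $j\ge1$, a nonempty $J_j$ lies in the right half of a dyadic interval of length $2^j$. Hence $\ell(u,u')<j$ for all $u\le u'$ in $J_j$.

An interval computed at a time $u\ge\min J_j$ reads only lists that start at times $u'\ge u$. If $u'\in J_j$, then $u\in J_j$, so the list is read from a fold below $j$. Backward induction gives the following fact:

> The policy at times $\ge\min J_j$ does not depend on the lists of group $(m,j)$ that start in $J_j$.

For $j=0$, the first action is fixed, and the policy after time $t$ does not depend on any list that starts at time $t$.

**Replacing one fold.** Let $f_j$ be the expected counted reward when segments starting in $J_0,\dots,J_{j-1}$ have their true laws, and later segments are drawn as in the definition of $\hat v_m$. Then $f_0=\hat v_m(x,a)$ and $f_{L+1}=v_m(x,a)$.

Let $j\ge1$. Take a node $y\in O_m$ with time in $J_j$, and a flag $\phi$ that records whether counting has begun. Let $\hat F(y,\phi)$ and $F(y,\phi)$ be the continuation values from $(y,\phi)$ in the processes defining $f_j$ and $f_{j+1}$.

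Condition on the pilot group, the pessimism group, and all lists except those of group $(m,j)$ that start in $J_j$. By the fact above, this fixes the policy from $y$ onward. Permute each remaining list uniformly and independently. Run $m$ copies of the process from $(y,\phi)$. Copy $i$ uses the $i$-th entry of each permuted list that it needs, and fresh randomness for everything else.

A copy visits each node at most once. Given the data, its expected counted reward is therefore $\hat F(y,\phi)$. Without conditioning on the remaining lists, Lemma A.2 shows that the copies are i.i.d., with counted rewards in $[0,\tau]$ and mean $F(y,\phi)$. Thus $\hat F$ is a conditional expectation of an i.i.d. average, and Lemma A.1 gives
$$\big|\sqrt{\hat F(y,\phi)}-\sqrt{F(y,\phi)}\big|\le\sqrt{\tau\iota/m}\qquad\text{for all }y,\phi.$$

The two processes agree until their first visit to $O_m$ during $J_j$. They agree throughout if there is no such visit. For any previously counted reward $R\ge0$,
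$$\big|\sqrt{R+\hat F}-\sqrt{R+F}\big|\le\big|\sqrt{\hat F}-\sqrt F\big|.$$
Now fix the data, and apply the triangle inequality in $L^2$ of the common initial trajectory. This gives $|\sqrt{f_j}-\sqrt{f_{j+1}}|\le\sqrt{\tau\iota/m}$. For $j=0$, the same bound follows by starting the copies at $(x,a)$.

**Widths.** Summing over $j$ gives $|\sqrt{\hat v_m}-\sqrt{v_m}|\le\delta_m$, so $Q^-\le Q_\mu\le Q^+$. The interval for $\sqrt{v_m}$ has length at most $2\delta_m$ and contains $\sqrt{v_m}$. The squares of its endpoints therefore differ by at most $4\delta_m(\sqrt{v_m}+\delta_m)$. This is the first bound in (3). Since $v_m\le\tau$, the geometric sums are at most $14\tau\sqrt{\beta/m_0}+8\tau\beta/m_0$. The second bound follows from $m_0\ge\beta$. ∎

### B.2 Theorem 3.2

Work on the event of Theorem 4.1. Under either rule, a deviation requires $Q^-(x,\hat a)>Q^+(x,\perp)$. Every candidate policy is therefore justified.

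If an admissible $m_0$ exists, then $n\ge16\beta\ge64\iota$, so $m(x_0,\perp)>n/16\ge m_0$. The certified values are thus defined. Each is a lower bound on the true value and is within $\bar w(x_0)$ of it. It suffices to find one threshold with a large certified value.

Put $R=81\iota C(\nu)/n$ and $z=z(\nu)=\tau^2\beta R$. By Theorem 4.1(i),
$$\mathbb E_\nu\max_t\frac1{m(x_t,a_t)}\le R.\tag{7}$$
Every power of two in $[\beta,2/R]$ is admissible, since $2/R\le n/16$.

**(a)** The claim is trivial unless $z<1$. Let $W=22\tau\sqrt{\beta/m_0}$. Whether or not the pure rule deviates at $x$, every allowed $a$ satisfies
$$V_\mu(x)\ge Q^-(x,\hat a)-W\ge Q_\mu(x,a)-2W.$$
Iterate this along $\nu$ until $\nu$ first uses an action that is not allowed. By (7) and Markov's inequality, that happens with probability at most $m_0R$. Therefore
$$V_\nu(x_0)-V_\mu(x_0)+\bar w(x_0)\le3\tau W+\tau m_0R.\tag{8}$$
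Choose $m_0$ between $\tau^2\beta z^{-2/3}$ and twice that number. It is admissible, and (8) is at most $66\tau z^{1/3}+2\tau z^{1/3}$.

For the remark on uniform coverage, suppose $d\ge1/C$ along $\nu$, and define $R$ and $z$ with $C$ in place of $C(\nu)$. Choose $m_0\in(1/(2R),1/R]$. Every action used by $\nu$ is then allowed, so the last term of (8) disappears and the bound is $O(\tau\sqrt z)$.

**(b)** The claim is trivial unless $K^2z<1$. We verify (4) at every pair with $m(x,a)\ge m_0$. Put $y=Pe(x,a)+D(x,a)$.

If $m<m(x,a)$, rewards count towards $v_m$ only after a later deviation of budget $m$. By Lemma A.3(i), such a deviation occurs at a node where $e\ge\tau m_0/m$. The maximal inequality for nonnegative supermartingales bounds the probability of reaching such a node by $Pe(x,a)\,m/(\tau m_0)$. Hence $v_m\le Pe(x,a)\,m/m_0$.

If $m=m(x,a)$, then $v_m\le\tau=D(x,a)\,m/m_0$.

In both cases $v_m\le ym/m_0$. With $\eta=\tau\beta/m_0$, inequality (3) gives
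$$w(x,a)\le4K\sqrt{\eta y}+8\eta\le\frac y{2\tau}+12K^2\tau\eta.$$
So (4) holds with $\zeta=12K^2\tau^2\beta/m_0$.

We have $D(x,\perp)\le D(x,\nu(x))$. Also, the upper bound in Theorem 4.1(ii) is a supermartingale under $\nu$. By (7) and Jensen's inequality,
$$U(x_0)\le2\tau^2\sqrt{\iota R}+\tau m_0R.$$
Choose $m_0$ between $K\tau^2\beta z^{-1/2}$ and twice that number, which is admissible. Then $U(x_0)\le3K\tau\sqrt z$ and $2\tau\zeta\le24K\tau\sqrt z$. Lemma A.3 gives $e(x_0)\le243K\tau\sqrt z$. Inequality (5) gives the same bound for $\bar w(x_0)$. Adding the two proves (b). ∎

### B.3 Theorems 3.3 and 3.4, and Proposition 3.1

Let $h=\lfloor\tau/8\rfloor\ge8$ and $0<\Delta\le1/(8h)$. There are two actions, *go* and *stop*, and two absorbing states, *win* and *lose*. Every episode is absorbed by time $2h+4\le\tau/2$. The only rewards are $1$ in *win* at each of the last $\lfloor\tau/2\rfloor$ times. We therefore measure values as winning probabilities, and multiply by $\lfloor\tau/2\rfloor$ at the end.

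Unless stated otherwise, the two actions have the same effect, and the expert plays *go* with probability $1/4$. Six states per time suffice. Extra states are unreachable, and extra actions lose and are never logged.

**Gates.** A gate with parameter $\theta=4^{-g}$, $g\ge1$, is a node at which *stop* loses and *go* passes. The expert plays *go* there with probability $\theta$. If $g\le h$, we may instead use $g$ consecutive such nodes, each with probability $1/4$. The proof applies to both versions.

**The chain.** The nodes $y_1,\dots,y_{h+1}$ occur at consecutive times. A waiting state, the *lane*, releases the episode into $y_i$ with $i$ uniform on $\{1,\dots,h\}$. For $i\le h$, *go* leads from $y_i$ to $y_{i+1}$.

The instance depends on signs $\omega_1,\dots,\omega_{h+1}\in\{\pm1\}$. Put
$$c_i=\tfrac12+i\Delta+2\Delta\omega_i\ \ (i\le h),\qquad b=\tfrac12+(h+2)\Delta,\qquad\xi=\Delta/T.$$
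At $y_{h+1}$, *stop* wins with probability $b+\xi\omega_{h+1}$, and *go* wins with probability $b-\xi\omega_{h+1}$.

**Family I, for part (b).** The episode starts at a gate, which leads to the lane. For $i\le h$, *stop* at $y_i$ wins with probability $c_i$. All $h+1$ signs are free.

**Family II, for part (a).** The free signs are $\omega$ and $\omega_{h+1}$, and $\omega_i=(-1)^i\omega$ for $i\le h$. There are two further waiting states $k=0,1$. State $k$ leads to gate $k$ at time $h+3$. Passing that gate wins with probability $\frac12+4\Delta(-1)^k\omega$.

Let $p=h\Delta$. The first transition enters the lane with probability $1-p$, and each of the two waiting states with probability $p/2$. For $i\le h$, *stop* at $y_i$ leads with probability $1/2$ to waiting state $i\bmod2$. Otherwise it draws a lottery that wins with probability $\frac12+2i\Delta$.

In Family II, call a policy *open* if it passes both gates with probability one. In Family I, call every policy open. Under an open policy, *stop* at $y_i$ has value $c_i$ in both families. All lottery probabilities lie in $[1/4,3/4]$. We give the free signs independent uniform priors.

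**Step 1: Coverage.** Since $c_i\le b$, an optimal $\nu$ passes the gates, continues to $y_{h+1}$, and plays the better action there.

In Family I, every pair visited by $\nu$ has $d\ge\theta/(64h)$. Choose $\theta$ to be the power of $1/4$ in $[64h/C,256h/C)$. Then $d\ge1/C$ along $\nu$.

In Family II, the pairs visited through the lane have $d\ge1/(128h)$, as do the absorbing pairs visited by $\nu$. On the other route, which $\nu$ takes with probability $p$, the waiting pairs have $d\ge p/8$. The expert reaches each gate through the chain with probability at least $\frac12\cdot\frac13\cdot\frac34\cdot\frac12=\frac1{16}$. The gate pairs therefore have $d\ge\theta/16$. Hence
$$C(\nu)\le128h+8+16p/\theta.$$
Choose $\theta$ to be the power of $1/4$ in $[32p/C,128p/C)$. Since $C\ge320h$, we obtain $C(\nu)\le C$. In both families $\theta\le1/4$.

**Step 2: The data reveal little.** The likelihood factorizes over the free signs, so they are independent under the posterior. Let $\mathcal E$ be the event that each free sign has a log-likelihood ratio of absolute value at most $2/5$. On $\mathcal E$, both values of each free sign have posterior probability at least $2/5$.

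For $\omega_{h+1}$, the absolute log-likelihood ratio is always at most $8\xi T\le1/8$. For any other free sign it is, given the instance, a sum of $T$ i.i.d. terms. A term vanishes unless the episode draws a lottery that depends on that sign. This has probability at most $\lambda$, where $\lambda=\theta/h$ in Family I and $\lambda=\theta$ in Family II.

The two possible lottery probabilities differ by at most $8\Delta$. Each term is therefore bounded by $B=32\Delta$ in absolute value. Its second moment and the absolute value of its mean are at most $\lambda B^2$. If $T\lambda B^2\le1/5$, Bernstein's inequality bounds the failure probability for this sign by
$$2\exp\Big(-\frac1{50\,(T\lambda B^2+B)}\Big).$$
In Family I we have $\lambda<256/C$, and in Family II we have $\lambda<128h\Delta/C$. Choose, respectively,
$$\Delta=c_1\min\Big\{\frac1h,\Big(\frac C{T\log\tau}\Big)^{1/2}\Big\},\qquad\Delta=c_1\min\Big\{\frac1h,\Big(\frac C{Th}\Big)^{1/3}\Big\}.\tag{9}$$
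For a small absolute $c_1$, the failure probability is at most $1/(8h)$ per sign in Family I, and at most $1/8$ in Family II. Thus $\mathbb P(\mathcal E)\ge7/8$.

**Step 3: The last deviation cannot be certified.** Suppose an open policy deviates on the chain, and let $y_i$ be the last chain node where it does so. The value of deferring is a strict convex combination of the values of *go* and *stop*. A deviation to the strictly worse of these is therefore strictly harmful, as is a deviation to any extra action. Let $A_i=Q_\mu(y_i,go)-Q_\mu(y_i,stop)$.

- If $i=h+1$, then $A_i=-2\xi\omega_{h+1}$.
- If $i=h$, then $A_i=2\Delta(1-\omega_h)+\xi\omega_{h+1}/2$.
- If $i<h$, let $I$ be the index at which the expert, starting from $y_{i+1}$, leaves the chain. Then $\mathbb P(I=i+1)=3/4$ and $1\le\mathbb E(I-i)\le4/3$. Put $\tilde\omega_j=\omega_j$ for $j\le h$, and $\tilde\omega_{h+1}=\frac12+\xi\omega_{h+1}/(4\Delta)\in[0,1]$. Then
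$$A_i=\Delta\,\mathbb E(I-i)+2\Delta\,(\mathbb E\tilde\omega_I-\omega_i).$$

In the last case, $(\omega_i,\omega_{i+1})=(1,-1)$ gives $A_i\le\frac43\Delta-3\Delta<0$, and $(\omega_i,\omega_{i+1})=(-1,1)$ gives $A_i>0$. The same two patterns give the same signs when $i=h$.

On $\mathcal E$, each sign of $A_i$ therefore has posterior probability at least $4/25$, for every $i$. Given the data, the learner's output is independent of the signs. The level condition implies
$$\mathbb P(\mathcal E\text{ holds, and the output is open and deviates on the chain})\le\tfrac{25}4\alpha\le\tfrac58.$$
So with probability at least $1/4$, the output either is not open or defers on the whole chain.

**Step 4: Regret.** Suppose an open policy defers on the whole chain. From $y_i$ it wins with probability at most $\frac12+(i+\frac{10}3)\Delta$, while $\nu$ wins with probability at least $b$. Averaging over $i$, its loss from the lane is at least $(\frac h2-\frac{11}6)\Delta\ge h\Delta/4$. Its loss from $x_0$ is then at least $h\Delta/8$ in either family.

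Suppose a *pure* policy in Family II is not open. It then defers or plays a losing action at some gate node, so it passes that gate with probability at most $1/4$. The episodes sent directly to that gate contribute a loss of at least $\frac p2\cdot\frac34\cdot\frac14\ge h\Delta/16$.

The expected regret under the prior is thus at least $\lfloor\tau/2\rfloor h\Delta/64$. Substituting (9) proves Theorem 3.3. Theorem 3.4 follows from this and Theorem 3.2, whose failure event adds at most $\tau\alpha/T$ to the expected regret. ∎

**The remarks after Theorem 3.4.** In both families $g=O(\log(CT))$. With long gates, the expert plays *go* with probability $1/4$ everywhere. This is the policy "always stop" with noise level $1/2$. Family I has $d\ge1/C$ along $\nu$, which gives the lower bound under uniform coverage.

For concentrability, the upper bounds follow from $C(\nu)\le\tau SC^*$. For the lower bounds, set $C=C^*$ and add a first step that selects uniformly among $k=\lfloor S/6\rfloor$ copies with independent signs. The ratios $d^\nu/d$ are unchanged, so they remain at most $C^*$, while $\lambda$ is divided by $k$. Apply Steps 2–4 to each copy with $T/k$ in place of $T$ in (9), and average over the copies.

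**Proof of Proposition 3.1.** Use Family II with single-node gates, $p=0$, $\Delta=1/(8h)$ and $\theta\le1/(8T)$. The optimal policy never meets a gate, so $C(\nu)\le128h\le16\tau$. With probability at least $7/8$, no logged episode passes a gate, and then $\mathcal E$ holds.

At each gate, *go* has posterior null probability zero. The rule adopts it, so its policy is open. Now proceed backwards from $y_{h+1}$. By Step 3, on $\mathcal E$ each proposed deviation has posterior null probability at least $4/25>\alpha$. The rule therefore defers on the whole chain. By Step 4, its expected regret is at least $\frac78\cdot\frac1{32}\lfloor\tau/2\rfloor\ge\tau/80$. ∎

### B.4 Theorem 5.2

Backward induction gives $Q^-\le Q_\mu\le Q^+$ and
$$0\le(V^*-\underline V)(x)\le2\,\mathbb E_\nu\Big[\sum_{u\ge t}\Gamma(x_u,a_u)\ \Big|\ x_t=x\Big].$$
Lemma A.3(i) therefore applies, and $\mu$ is justified.

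Let $G=\Gamma+PG(\cdot,\perp)$ be the expected sum of $\Gamma$ when one action is followed by deferral at all later times. Assumption 5.1 gives
$$\min\{\tau,\ \Gamma+P\hat G(\cdot,\perp)\}\le\hat G\le3G,\qquad w\le\min\{\tau,\ 4\Gamma+P\bar w\}.\tag{10}$$
We claim that at time $t$,
$$w\le4\hat G+\frac{\tau-t-1}{2\tau^2}\,Pe.\tag{11}$$
At $t=\tau-1$ this follows from (10). Suppose it holds at time $t+1$. At a deviation $(x',\hat a)$, Lemma A.3(i) gives $4\hat G(x',\hat a)=D(x',\hat a)/(2\tau^2)\le e(x')/(2\tau^2)$. Averaging (11) over $\mu(\cdot|x')$ and using the supermartingale property, we obtain
$$\bar w(x')\le4\hat G(x',\perp)+\frac{\tau-t-1}{2\tau^2}\,e(x').$$
Substituting this into (10) proves (11) at time $t$.

Inequality (11) implies (4) with $\zeta=0$. Let $\bar\Gamma=\mathbb E_\pi\sum_t[\Gamma(x_t,a_t)+\Gamma(x_t,\perp)]$. For every $t$, both $\mathbb E_\pi G(x_t,a_t)$ and $\mathbb E_\pi G(x_t,\perp)$ are at most $\bar\Gamma$. Bound the reserve at a stopping time by its sum over all times, and change measure from $\nu$ to $\pi$. This gives
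$$U(x_0)\le2C^*\bar\Gamma+24\tau^2\cdot2\tau C^*\bar\Gamma\le50\,\tau^3C^*\bar\Gamma.$$
Lemma A.3(ii) completes the proof. ∎
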